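# Private Synthetic Databases That Match the Laplace Mechanism on Each Smooth Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace mechanism answers one linear query on $n$ records with error $O(1/(\epsilon n))$. We ask for which orders of smoothness $K$ a synthetic database, generated without knowing the query, can do as well on each $K$-smooth query on $[-1,1]^d$, and how many records it needs. We prove that this is possible exactly when $K\ge d$, and that $\Theta(\epsilon n)$ records are necessary and sufficient. The mechanism is $\epsilon$-differentially private, runs in polynomial time, and has optimal per-query error for all $K$ at once. At $K=d$, the best earlier guarantee lost a logarithmic factor, required $(\epsilon,\delta)$-differential privacy, and used $(\epsilon n)^2$ records. The size bound rests on a discrepancy theorem: any finite set of points in the cube can be given signs so that, simultaneously for all $d$-smooth functions, the signed sum is bounded independently of the number of points.

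## 1 Introduction

Suppose a curator holds $n$ sensitive records and is asked for the average of one bounded function over them. The Laplace mechanism [9] gives an $\epsilon$-differentially private answer with error $O(1/(\epsilon n))$, which is the weight of $O(1/\epsilon)$ records. Often the function is not known in advance. The curator may then publish a *synthetic database*, on which every user computes her own average.

Jin, Wang, Huang, Zhong and Wang [13] gave a polynomial time mechanism of this kind for $K$-smooth queries on $[-1,1]^d$, with $d$ constant. Its error is $O(n^{-K/(2d+K)}/\epsilon)$. As $K/d$ grows, the error approaches that of the Laplace mechanism, and the size of the output approaches $n^2$.

The accuracy has since been improved. For $K=1$ and $d\ge2$, He, Vershynin and Zhu [12] obtained the optimal rate $(\epsilon n)^{-1/d}$. For $K=d=1$, Boedihardjo, Strohmer and Vershynin [4] obtained $\log^{3/2}(\epsilon n)/(\epsilon n)$, and Musco et al. [15] lowered the power of the logarithm to one under $(\epsilon,\delta)$-privacy.

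The closest work is by Ding, He and Zhu [7]. Under $(\epsilon,\delta)$-privacy they attain the optimal exponent $\min\{1,K/d\}$, with an extra logarithm at $K=d$. They leave pure privacy open, and their output has $(\epsilon n)^2$ records whenever $2K\ge d$. All these bounds hold uniformly over the queries.

In this paper we take the point of view of a single user.

> *When can one synthetic database serve each user as well, up to a constant, as the Laplace mechanism would if hers were the only query? How large must that database be?*

Our main result is that this happens if and only if $K\ge d$, and that $\lceil\epsilon n\rceil$ records suffice. The boundary case $K=d$ includes Lipschitz queries on an interval.

The output format is what makes the boundary case hard. The counts of a database are *nonnegative*, and they are *integers*. Abowd et al. [1] proved that nonnegativity alone can cost a logarithmic factor in per-query error, for a family of counting queries. For integrality, the Koksma–Hlawka inequality and the point sets of Aistleitner, Bilyk and Nikolov [2] replace any distribution by $m$ records with error $O((\log m)^{d-1/2}/m)$ on $d$-smooth queries. Kernel thinning [5, 8] treats the analogous problem for Hilbert norms. We show that at $K=d$ neither constraint costs more than a constant factor.

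Several of our tools are borrowed. We use privately grown partitions [17, 11], least squares on a tree of noisy measurements [10], and $\ell_1$ moment fitting [13]. The rounding uses the floating variables of Beck and Fiala [3], the digit-by-digit method of Lovász, Spencer and Vesztergombi [14], and ordering along a space-filling curve [16]. Charging a cube to a nearby hole is the Carleson packing argument of harmonic analysis [6]. The new ingredients are the allocation of the privacy budget, Lemma A.3, and the reserved items in the rounding.

Section 2 fixes the definitions. Section 3 states the results and explains the constructions, and Section 4 lists what remains open. The proofs are in the appendix.

## 2 Preliminaries

We identify $[-1,1]^d$ with $I=[0,1]^d$, which affects only constants. A database is a finite list of points of $I$. Two databases of size $n$ are neighbors if one is obtained from the other by replacing one record.

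**Definition 2.1.** A mechanism $\mathcal S$ is *$\epsilon$-differentially private* if $\mathbb P(\mathcal S(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal S(D')\in E)$ for all neighbors $D,D'$ and all events $E$.

A function $f$ specifies the query $q_f(D)=|D|^{-1}\sum_{x\in D}f(x)$. For $K\ge1$ and $f\in C^K(I)$, let $\|f\|_K$ be the largest supremum norm of a partial derivative of order $0,\dots,K$. For a synthetic database $\tilde D$, put
$$\mathrm{err}(f)=|q_f(\tilde D)-q_f(D)|.$$

**Definition 2.2.** The *per-query error* and the *uniform error* of a mechanism on $K$-smooth queries are, respectively,
$$\sup_D\ \sup_{\|f\|_K\le1}\mathbb E\,\mathrm{err}(f)\qquad\text{and}\qquad \sup_D\ \mathbb E\sup_{\|f\|_K\le1}\mathrm{err}(f).$$
In neither case is the mechanism told $f$.

Throughout, $0<\epsilon\le1$ and $N:=\epsilon n\ge1$. The letters $C,c$ denote positive constants depending only on $d$, and on $K$ or $p$ where these occur. Distances are in $\ell_\infty$. $\mathrm{Lap}(b)$ is a Laplace variable of scale $b$, and $\mu(f)=\int f\,d\mu$. Running times count arithmetic operations and noise draws.

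The dyadic cubes of depth $j$ have side $2^{-j}$. They are taken half-open, except on the boundary of $I$, so that they partition $I$. A cube $Q$ has side $h_Q$, volume $|Q|$, center $c_Q$ and depth $j(Q)$.

Let $\mathcal P$ be the polynomials of degree at most $d$, let $r=\dim\mathcal P$, and let $\|P\|_Q=\sup_Q|P|$. For multi-indices $|a|\le d$, set
$$\phi_{Q,a}(x)=\big((x-c_Q)/h_Q\big)^a,\qquad \psi_{Q,a}=\phi_{Q,a}\mathbf 1_Q .$$

We fix an integer $s=s(d)\ge1$ and call the dyadic subcubes of $Q$ of side $2^{-s}h_Q$ the *blocks* of $Q$. By equivalence of norms on $\mathcal P$, we have $|\nabla P|\le C\|P\|_Q/h_Q$ on $Q$. Hence $s$ can be chosen so that
$$\text{for every }P\in\mathcal P\text{ and every }Q,\qquad |P|\ge\tfrac12\|P\|_Q\ \text{ throughout some block of }Q. \tag{1}$$

## 3 Theoretical Results

### 3.1 The $\epsilon$-differentially Private Mechanism

**Theorem 3.1.** *Algorithm 1, which does not depend on $K$, has the following properties.*

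1) *It is $\epsilon$-differentially private.*

2) *For every $K\ge1$, every database $D$ of size $n$ and every $f\in C^K(I)$,*
$$\mathbb E\,\mathrm{err}(f)\le C\|f\|_K\,(\epsilon n)^{-\min\{1,K/d\}}.$$

3) *For $K\ne d$, the uniform error is also $O((\epsilon n)^{-\min\{1,K/d\}})$. For $K=d$, every $D$ and every $\eta\in(0,1]$,*
$$\mathbb E\sup_{\|f\|_d\le1}\big(\mathrm{err}(f)-\eta\,q_{|f|}(D)\big)\le \frac{C}{\eta\,\epsilon n}.$$

4) *It outputs $\lceil\epsilon n\rceil$ records and runs in time polynomial in $n$.*

The proof is in Section A.2.

---

**Algorithm 1: Private synthetic database for all orders of smoothness**

1. **Discretize.** Move each record by at most $1/N$ to a fixed grid $\mathcal G\subset I$ of $O(N^d)$ points. Let $\mu$ give mass $\epsilon$ to each moved record, so that $\mu(I)=N$.

2. **Grow a tree.** Let $H=\lceil(\log_2N)/d\rceil$. Start with the partition of $I$ into its $2^d$ children. In rounds $k=H,H-1,\dots,1$, test once each cube $S$ present at the start of the round. If
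$$\mu(S)+\mathrm{Lap}(8k^2)>k^8,$$
replace $S$ by its children and set $\tau(S)=k$. Set $\tau(S)=0$ for all other dyadic cubes. The internal nodes of the tree $T$ are $I$ and the cubes that were split.

3. **Allocate the budget.** For each internal $Q$, let $i(Q)$ be the minimum of $\tau$ over the blocks of $Q$. Let $g(Q)$ be the number of internal $Q'\supseteq Q$ with $i(Q')=i(Q)$. Set
$$w_Q=\frac1{(1+i(Q))^2\,g(Q)^2}+\frac1{(1+j(Q))^2}.$$

4. **Measure.** For each internal $Q$, each child $R$ of $Q$ and each $|a|\le d$, set
$$y_{R,a}=\mu(\psi_{R,a})+\mathrm{Lap}(20r/w_Q).$$

5. **Make the measurements consistent.** Let $V$ be the span of these $\psi_{R,a}$. Find the linear functional $\hat\mu$ on $V$ that minimizes $\sum_{Q,R,a}w_Q^2\,(\hat\mu(\psi_{R,a})-y_{R,a})^2$.

6. **Fit.** By linear programming, find a measure $\nu\ge0$ on $\mathcal G$ of mass $N$ that minimizes
$$\sum_{R,a}|R|\,\big|\nu(\psi_{R,a})-\hat\mu(\psi_{R,a})\big|.$$

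7. **Round.** Return the database of $m=\lceil N\rceil$ records that Corollary 3.3 gives for $\nu/N$.

---

It helps to see first where a logarithm would come from. On a cube $Q$, a $d$-smooth function differs from a polynomial by about $|Q|$. An error of one record in every cube therefore costs a constant at each depth, and there are about $\log N$ depths. Centered noise does no harm to a fixed query, because it cancels. The corrections that make the measure nonnegative are not centered, so they can add up.

However, corrections are needed only near holes in the data. If every block of $Q$ holds much more mass than the noise, then the data in $Q$ can absorb the noise. Cubes with a nearly empty block have bounded total volume, even when summed over all depths.

Step 3 spends the budget accordingly. The number $i(Q)$ is a private indication of the mass of the lightest block of $Q$, and cubes with small $i(Q)$ are measured accurately. The factor $g(Q)^{-2}$ protects a record that lies near holes at many scales. It costs little, because cubes with large $g(Q)$ occupy an exponentially small volume.

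### 3.2 Rounding to a Small Database

Sampling from $\nu/N$, as in [13, 7], would require about $N^2$ records. We round deterministically instead. For $1<p\le\infty$, functions in the Sobolev space $W^{d,p}(I)$ are continuous, and we write
$$\|f\|_{d,p}=\|f\|_\infty+\|\nabla^df\|_{L^p(I)}.$$
For $f\in C^d(I)$ this is at most $C\|f\|_d$.

**Theorem 3.2.** *Fix $p>1$. Let $x_1,\dots,x_M\in I$, and let $\lambda_1,\dots,\lambda_M\ge0$ have an integer sum. There are integers $z_i\in\{\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil\}$ with the same sum such that*
$$\Big|\sum_i(z_i-\lambda_i)f(x_i)\Big|\le C\|f\|_{d,p}\qquad\text{for all }f\in W^{d,p}(I).$$
*The constant depends only on $d$ and $p$. For rational input, the $z_i$ can be found in deterministic polynomial time.*

Taking all $\lambda_i=1/2$ shows that any database of even size splits into two equal halves whose sums differ by $O(\|f\|_d)$ for every $f$. When $d=1$, one sorts the records and alternates. The theorem extends this to every dimension, with no assumption on the position of the points.

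**Corollary 3.3.** *For every finitely supported distribution $\pi$ on $I$ and every $m\ge1$, there is a database $\tilde D$ of $m$ points from the support of $\pi$ such that, for all $K\ge1$ and all $f\in C^K(I)$,*
$$|q_f(\tilde D)-\pi(f)|\le C\|f\|_K\,m^{-\min\{1,K/d\}}.$$

The proofs are in Section A.3. The Beck–Fiala method, run up the dyadic tree, leaves $O(1)$ undecided points in each cube, which again costs a constant at each depth. To avoid this, each cube that is mostly filled with points reserves a few nearby pairs of points. These are chosen so that changing their signs can correct all the low-order moments of the cube. The error made in the cube is then governed by the spacing of its points. Summed over all cubes, it can be charged to disjoint regions of $I$.

### 3.3 Lower Bounds

**Proposition 3.4.** *Let $K\ge1$.*

1) *Every $\epsilon$-differentially private mechanism that outputs a synthetic database, of any size, has per-query error at least $c(\epsilon n)^{-\min\{1,K/d\}}$.*

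2) *If $n\ge Cm$, every mechanism that outputs at most $m$ records, private or not, has per-query error at least $c/m$ and uniform error at least $c\,m^{-\min\{1,K/d\}}$.*

The proof is in Section A.4. For uniform error, the first statement is due to [7]. Theorem 3.1 and Proposition 3.4 answer our question: **per-query error $O(1/(\epsilon n))$ is attainable exactly when $K\ge d$, and the smallest output that attains it has $\Theta(\epsilon n)$ records.**

### 3.4 Comparison to Existing Algorithms

Table 1 lists the orders of the error and of the output size, for constant privacy parameters.

**Table 1: Error and output size.**

| Mechanism | Privacy | Error, $K<d$ | Error, $K=d$ | Error, $K>d$ | Size, $K\ge d$ |
|---|---|---|---|---|---|
| Jin et al. [13] | $\epsilon$ | $n^{-K/(2d+K)}$ | $n^{-1/3}$ | $n^{-K/(2d+K)}$ | $n^{1+(K+1)/(2d+K)}$ |
| Ding et al. [7] | $(\epsilon,\delta)$ | $n^{-K/d}$ | $n^{-1}\log n$ | $n^{-1}$ | $n^2$ |
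| Algorithm 1 | $\epsilon$ | $n^{-K/d}$ | $n^{-1}$ (per query) | $n^{-1}$ | $n$ |

All errors in the table are uniform except the marked one. At $K=d$, our uniform guarantee has the relative term in part 3 of Theorem 3.1, and we do not claim that this term can be removed.

Corollary 3.3 is a post-processing step, so it also applies to the earlier mechanisms. It reduces the output of [7] to $\lceil\epsilon n\rceil$ records and that of [13] to $O(n^{\max\{K,d\}/(2d+K)})$ records. Their privacy guarantees and the orders of their uniform error bounds are unchanged.

## 4 Conclusion

Once the queries have as many derivatives as the data have attributes, a private synthetic database no larger than the original matches the Laplace mechanism on each query. With fewer derivatives, no private synthetic database does. Our constants grow quickly with $d$, and we make no claim about practical performance. The following question remains open.

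**The endpoint $p=1$.** Our proof of Theorem 3.2 uses the maximal function, and so needs $p>1$. The case $p=1$ holds when $d=1$. In the plane it would imply bounded discrepancy for all convex Lipschitz queries.

## Appendix A: Proofs of the Theorems

### A.1 Standard Facts on Approximation

By equivalence of norms and scaling, the coefficients of $P\in\mathcal P$ in the basis $(\phi_{Q,a})_a$ are at most $C\|P\|_Q$. We also use three classical estimates.

**(F1)** Let $\Pi_Q$ be the $L^2(Q)$ projection onto $\mathcal P$. For $1\le K\le d+1$,
$$\sup_Q|f-\Pi_Qf|\le C\|f\|_Kh_Q^K.$$
This follows from Taylor's theorem, since $\Pi_Q$ is bounded in the supremum norm.

**(F2)** If $K<d$, $\|f\|_K\le1$ and $0<h\le1$, there is a smooth $f_h$ with
$$\|f-f_h\|_\infty\le Ch^K,\qquad\|f_h\|_K\le C,\qquad\|f_h\|_d\le Ch^{K-d}.$$
It is obtained by gluing Taylor polynomials of degree $K-1$ with a smooth partition of unity at scale $h$.

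**(F3)** Let $3Q$ be the cube concentric with $Q$ of side $3h_Q$, closed, and let $Q^*=3Q\cap I$. Suppose $\gamma=d-d/q\in(0,1)$. For $f\in W^{d,q}(I)$ there is $P\in\mathcal P$ with
$$|(f-P)(x)-(f-P)(y)|\le C|x-y|^\gamma\,\|\nabla^df\|_{L^q(Q^*)}\qquad(x,y\in Q^*).$$
This combines the Poincaré inequality with the embedding $W^{d,q}\subset C^{0,\gamma}$. The inequality is scale invariant, and $Q^*$ is a box of aspect ratio at most $3$.

### A.2 Proof of the Main Theorem

#### A.2.1 Differential privacy

Replacing one record changes the vector of masses tested in round $k$ by at most $2\epsilon$ in $\ell_1$. Step 2 therefore has privacy loss at most $\sum_k2\epsilon/(8k^2)<\epsilon/2$.

The internal nodes containing a given point $x$ have distinct pairs $(i,g)$ and distinct depths. Hence
$$\sum_{Q\ni x}w_Q\le(\pi^2/6)^2+\pi^2/6<5. \tag{2}$$
Since $|\psi_{R,a}|\le1$, step 4 has privacy loss at most $2\epsilon r\cdot5/(20r)=\epsilon/2$ for each outcome of step 2. The claim follows by adaptive composition and post-processing.

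#### A.2.2 Accuracy

Fix $D$. Conditioning on $T$ includes the labels $\tau$. Sums over $Q$ range over internal nodes, and sums over $L$ range over leaves.

**The tree.** We begin with two packing estimates.

**Lemma A.1.** *Let $u=\sum_L|L|\mathbf 1_L$. Then $\mathbb E\,\mu(u)\le C$.*

*Proof.* A leaf that results from a split in every round has volume $2^{-d(H+1)}\le1/N$. Such leaves contribute at most $1$ to $\mu(u)$.

For any other leaf $L$, let $k$ be the last round, that is, the smallest index, in which the cube $S\supseteq L$ of the current partition was not split. Then $|L|=2^{-d(k-1)}|S|$. Also $\mu(S)\le k^8+|E_{k,S}|$, where $E_{k,S}$ is the noise in that test.

The leaves with the same $(k,S)$ are disjoint subsets of $S$, and the cubes tested in round $k$ have total volume $1$. Therefore
$$\mathbb E\,\mu(u)\le1+\sum_{k\ge1}2^{-d(k-1)}(k^8+8k^2)\le C.\qquad\square$$

**Lemma A.2.** *For every outcome of step 2 and every $i\ge0$, we have $\sum_{Q:\,i(Q)=i}|Q|\,g(Q)^6\le C$.*

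*Proof.* Let $i(Q)=i$, and choose a block $S$ of $Q$ with $\tau(S)=i$. No internal $Q'\subseteq S$ has $i(Q')=i$. Indeed, if $i=0$, then $S$ contains no internal node. If $i\ge1$, then every proper subcube of $S$ has $\tau<i$.

The nodes with $i(Q)=i$ and $g(Q)=g$ are pairwise disjoint. Let $v_g\le1$ be their total volume. A node counted in $v_{g+s}$ lies at least $s$ levels below a node $Q$ counted in $v_g$. It therefore lies in a block of $Q$, and this block is not the chosen one. Thus $v_{g+s}\le(1-2^{-ds})v_g$, and $\sum_gg^6v_g\le C$. $\square$

**Noise error.** Let $\xi=\hat\mu-\mu$, a linear functional on $V$. Given $T$, the measurements are independent and unbiased, with variances $2(20r/w_Q)^2$. By the Gauss–Markov theorem, $\hat\mu(v)$ has the least variance among linear unbiased estimators of $\mu(v)$. So for *every* representation $v=\sum\beta_{R,a}\psi_{R,a}$ with coefficients determined by $T$,
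$$\mathbb E[\xi(v)^2\mid T]\le C\sum_Q w_Q^{-2}\sum_{R\text{ child of }Q}\ \sum_a\beta_{R,a}^2. \tag{3}$$

For a node $R$ and an internal node $Q$, define
$$X_R=\sup\{|\xi(P\mathbf 1_R)|:P\in\mathcal P,\ \|P\|_R\le1\},\qquad Y_Q=\sum_{R\text{ child of }Q}X_R.$$
Then $X_Q\le Y_Q$. Applying (3) to each $\psi_{R,a}$ gives
$$\mathbb E[Y_Q^2\mid T]\le Cw_Q^{-2}. \tag{4}$$

Let
$$\mathcal V=\Big\{\sum_{R,a}\beta_{R,a}\psi_{R,a}:\ |\beta_{R,a}|\le|R|\Big\}.$$
The objective in step 6 equals $\max_{v\in\mathcal V}(\nu(v)-\hat\mu(v))$. Note that $u\in\mathcal V$, that $1\in2^d\mathcal V$, and that $|v|\le r$ for all $v\in\mathcal V$.

The next lemma is the precise sense in which the data absorb the noise.

**Lemma A.3.** *For each $\eta\in(0,1]$ there is a random variable $Z_\eta\ge0$ with $\mathbb EZ_\eta\le C/\eta$ such that*
$$|\xi(v)|\le\eta\,\mu(|v|)+Z_\eta\qquad\text{for all }v\in\mathcal V.$$

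*Proof.* Let $\underline\mu_Q$ be the least mass of a block of $Q$, and let $c_1=1/(10(2^d+1))$. Call an internal node $Q$ *good* if
$$i(Q)\ge1\qquad\text{and}\qquad Y_Q<c_1\eta\,w_Q\,\underline\mu_Q.$$
Call the other internal nodes *bad*. A good node has $\underline\mu_Q>0$, and all its children are internal.

*A deterministic bound.* Take $v=\sum\beta_{R,a}\psi_{R,a}\in\mathcal V$. For each node $Q$, let
$$P_Q=\sum_{R\supseteq Q,\ R\neq I}\ \sum_a\beta_{R,a}\phi_{R,a}.$$
Then $P_I=0$, $v=P_L$ on each leaf $L$, and $|v-P_Q|\le r|Q|$ on $Q$.

If $Q$ is good, integrate $|v|$ against $\mu$ over the block that (1) gives for $P_Q$. This yields $\|P_Q\|_Q\le2r|Q|+2\mu(|v|\mathbf 1_Q)/\underline\mu_Q$. Consequently, if $R$ is $Q$ or a child of $Q$, then
$$\|P_R\|_R\le3r|Q|+2\mu(|v|\mathbf 1_Q)/\underline\mu_Q. \tag{5}$$

Now write
$$\xi(v)=\sum_Q\Big[\sum_{R\text{ child of }Q}\xi(P_R\mathbf 1_R)-\xi(P_Q\mathbf 1_Q)\Big].$$
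The bracket of $Q$ equals $\sum_R\xi((P_R-P_Q)\mathbf 1_R)$, so its absolute value is at most $r|Q|Y_Q$. We use this bound for the bad nodes.

The brackets of the good nodes telescope. There remains one term $\pm\xi(P_R\mathbf 1_R)$ for each $R\ne I$ such that one of $R$ and its parent is a good node $G$ and the other is a bad node $B$. Here $X_R\le\min\{Y_G,Y_B\}$ and $|G|\le2^d|B|$. By (5),
$$|\xi(P_R\mathbf 1_R)|\le C|B|Y_B+2c_1\eta\,w_G\,\mu(|v|\mathbf 1_G).$$
Each node occurs in at most $2^d+1$ such pairs. Summing and using (2), we obtain the stated inequality with
$$Z_\eta=C\sum_{Q\text{ bad}}|Q|Y_Q.$$

*The expectation of $Z_\eta$.* Call $Q$ *regular* if $i(Q)\ge1$ and $\underline\mu_Q\ge i(Q)^8/2$. For fixed $D$, this property is determined by $T$. For a regular node, (4) gives
$$\mathbb E[Y_Q\mathbf 1_{Q\text{ bad}}\mid T]\le\frac{\mathbb E[Y_Q^2\mid T]}{c_1\eta\,w_Q\,\underline\mu_Q}\le\frac{C}{\eta\,w_Q^3\,i(Q)^8}\le\frac{C\,g(Q)^6}{\eta\,i(Q)^2}.$$
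By Lemma A.2, the regular nodes contribute at most $C/\eta$.

Let $U_i$ be the sum of the volumes of the irregular nodes with $i(Q)=i$. By (4), the Cauchy–Schwarz inequality and Lemma A.2, their expected contribution given $T$ is at most
$$C(1+i)^2\sum_{Q\text{ irregular},\ i(Q)=i}|Q|\,g(Q)^2\le C(1+i)^2\sqrt{U_i}.$$

Lemma A.2 gives $U_0\le C$. If $i\ge1$, an irregular node has a block of mass less than $i^8/2$ that was split in some round $k\ge i$. The noise in that test exceeded $k^8/2$, which has probability at most $e^{-k^6/16}$ given the earlier rounds. A block determines its node, and each round tests total volume $1$. Hence
$$\mathbb EU_i\le2^{ds}\sum_{k\ge i}e^{-k^6/16}.$$
It follows that $\sum_i(1+i)^2\,\mathbb E\sqrt{U_i}\le C$. $\square$

**Fitting error.** Let $\omega$ be the optimal value in step 6. By the minimax theorem,
$$\omega=\max_{v\in\mathcal V}\Big(N\min_{\mathcal G}v-\hat\mu(v)\Big).$$
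Fix $v$, put $b=\min_{\mathcal G}v$, and let $v'=v-b$. Then $|b|\le r$, $v'\in C\mathcal V$, and $v'\ge0$ on the support of $\mu$. Lemma A.3 with $\eta=1$ gives $|\xi(v')|\le\mu(v')+CZ_1$. Therefore
$$Nb-\hat\mu(v)=-\mu(v')-\xi(v')-b\,\xi(1)\le CZ_1+rY_I.$$
Since $w_I\ge1$, we conclude that $\mathbb E\,\omega\le C$.

**Approximation error.** Let $v_f=\sum_L(\Pi_Lf)\mathbf 1_L$. Telescope $\Pi_Rf$ along the tree, using the zero polynomial at the root. By (F1), this gives a representation
$$v_f=\sum_{R,a}\beta_{R,a}\psi_{R,a},\qquad|\beta_{R,a}|\le C\|f\|_K\,h_R^K\quad(1\le K\le d+1). \tag{6}$$
In particular $v_f\in C\|f\|_d\mathcal V$. Also $|f-v_f|\le C\|f\|_d\,u$, and
$$\nu(u)\le\hat\mu(u)+\omega\le2\mu(u)+Z_1+\omega.$$
From the identity
$$(\nu-\mu)(f)-\xi(v_f)=(\nu-\hat\mu)(v_f)+(\nu-\mu)(f-v_f)$$
we obtain, for all $f\in C^d(I)$ simultaneously,
$$|(\nu-\mu)(f)|\le|\xi(v_f)|+\|f\|_d\,W,\qquad W:=C(\omega+\mu(u)+Z_1). \tag{7}$$
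By the preceding estimates, $\mathbb EW\le C$.

**Putting it together.** Steps 1 and 7 change $q_f$ by at most $C\|f\|_KN^{-\min\{1,K/d\}}$. Step 1 changes $q_{|f|}$ by at most $C\|f\|_1/N$. So it remains to bound $(\nu-\mu)(f)/N$ for $\|f\|_K\le1$.

*Case $K=d$.* For fixed $f$, (3) and (6) give
$$\mathbb E[\xi(v_f)^2\mid T]\le C\sum_Q|Q|^2(1+j(Q))^4\le C\sum_{j\ge0}2^{-dj}(1+j)^4\le C.$$
With (7), this proves part 2. For all $f$ simultaneously, Lemma A.3 gives
$$|\xi(v_f)|\le\eta\,\mu(|v_f|)+CZ_\eta\le\eta\,\mu(|f|)+C\mu(u)+CZ_\eta.$$
With (7), this proves part 3.

*Case $K>d$.* By (6), $\sup_f|\xi(v_f)|\le C\sum_Qh_Q^{d+1}Y_Q$. By (4), the expectation of this sum is at most $C\sum_j2^{-j}(1+j)^2\le C$. Now apply (7).

*Case $K<d$.* Take $f_h$ from (F2) with $h=N^{-1/d}$. Applying (6) and (7) to $f_h$ gives
$$\sup_f|(\nu-\mu)(f)|\le CN^{1-K/d}(1+W)+C\sum_Qh_Q^KY_Q.$$
An internal node of depth $j$ has $j\le H$ and $i(Q)\le H-j$. By (4) and Lemma A.2,
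$$\mathbb E\sum_{j(Q)=j}|Q|Y_Q\le C(1+H-j)^3.$$
Consequently
$$\mathbb E\sum_Qh_Q^KY_Q\le C\sum_{j=0}^H2^{j(d-K)}(1+H-j)^3\le CN^{1-K/d}.$$
This proves parts 2 and 3 in all cases.

#### A.2.3 Running time and size

The tree has $O(2^{dH})=O(N)$ nodes. Step 5 is a linear system of size $O(N)$, and step 6 is a linear program of size $O(N^d)$. Its coefficients may be rounded to precision $1/\mathrm{poly}(N)$, which adds at most a constant to $\omega$. Step 7 takes polynomial time by Theorem 3.2 and returns $\lceil N\rceil$ records. $\blacksquare$

### A.3 Proof of the Rounding Theorem

The main step is the following coloring statement.

**Lemma A.4.** *Fix $p>1$. For any even number of points $x_i\in I$ there are signs $\chi_i$ with $\sum_i\chi_i=0$ and $|\sum_i\chi_if(x_i)|\le C\|f\|_{d,p}$ for all $f\in W^{d,p}(I)$.*

*Proof.* Two equal points can be given opposite signs and removed, so assume the points are distinct. Fix $q\in(1,p)$ with $\gamma=d-d/q\in(0,1)$.

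**Constants.** For $P\in\mathcal P$, let $\mathrm{Lip}_Q(P)$ be its Lipschitz constant on $3Q$. Use equivalence of norms, and apply (1) to a partial derivative of $P$. This gives $c_0\in(0,1]$ such that for every $P$ and $Q$,
$$|\partial_kP|\ge c_0\,\mathrm{Lip}_Q(P)\ \text{ throughout }B,\quad\text{for some coordinate }k\text{ and some block }B\text{ of }Q. \tag{8}$$
Let $\ell\ge6/c_0$ be a power of two, and set
$$\kappa=2^{(d+\gamma)/\gamma},\qquad t=\lceil2^{d+s+2}r\kappa/c_0\rceil,\qquad U=2td\,2^{ds},$$
$$\Lambda=2^{ds+5}U,\qquad A=2^{ds+s+5}\ell.$$

**Step 1: pairs.** Let $\Gamma:[0,1]\to I$ be the Hilbert curve. It is onto, carries Lebesgue measure to Lebesgue measure, and satisfies $|\Gamma(\theta)-\Gamma(\theta')|\le C_0|\theta-\theta'|^{1/d}$. Choose a parameter for each point and sort the points by parameter. Pair the first with the second, the third with the fourth, and so on.

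Let $e=(x,y)$ be a pair, with parameters $\theta<\theta'$. Its *home* $R_e$ is the dyadic cube containing $x$ whose side lies in $[|x-y|,2|x-y|)$. Both points lie in $R_e^*$.

The interval $[\theta,\theta+(2C_0)^{-d}|R_e|]$ is contained in $[\theta,\theta']$, and $\Gamma$ maps it into $R_e^*$. These intervals are disjoint for different pairs. Hence, for every Borel function $F\ge0$,
$$\sum_e|R_e|\inf_{R_e^*}F\le C\int_IF. \tag{9}$$

**Step 2: dense cubes.** Say that $e$ *belongs to* $Q$ if $R_e\subseteq Q$, and let $n(Q)$ be the number of such pairs. Call $Q$ *heavy* if $n(Q)\ge\Lambda$. There are finitely many heavy cubes. The maximal non-heavy cubes partition $I$, and we call them *leaves*. The heavy cubes and the leaves form a tree.

The *sources* are the leaves together with the heavy homes, each heavy home being listed once for each pair whose home it is. By (9) and the disjointness of the leaves,
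$$\sum_{R\text{ source}}|R|\inf_{R^*}F\le C\int_IF. \tag{10}$$

For a node $Q$ of the tree, define
$$b_Q=\sum_{R\text{ source},\ R\subseteq Q}(h_R/h_Q)^{d+\gamma}>0,\qquad a_Q=\min\{1,(Ab_Q)^{1/\gamma}\}.$$
If $R$ is a child of $Q$, then $a_R\le\kappa a_Q$. Call $Q$ *dense* if $a_Q<1$. A dense cube has $b_Q<1$, so it is not a source. It is therefore heavy, and it is not a home.

For dense $Q$, let $\rho$ be the power of two with
$$2^{-s-2}a_Qh_Q<\ell\rho\le2^{-s-1}a_Qh_Q.$$
Call the dyadic subcubes of $Q$ of side $\rho$ its *cells*. A non-heavy cell lies in a leaf $R\subset Q$ with $h_R\ge\rho$. So the fraction of cells that are not heavy is at most
$$(h_Q/\rho)^\gamma b_Q=\frac{(a_Qh_Q/\rho)^\gamma}{A}\le\frac{2^{s+2}\ell}{A}=2^{-ds-3}. \tag{11}$$

In particular, every dense cube has at least two heavy children. A finite tree has fewer branching nodes than terminal nodes, and the minimal heavy cubes are disjoint. It follows that
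$$\text{a heavy cube }S\text{ contains at most }n(S)/\Lambda\text{ dense cubes.} \tag{12}$$

**Step 3: reserved items.** We process the dense cubes in order of increasing side. Each will reserve $U$ pairs that belong to it and were not reserved before. When the turn of $Q$ begins, call a cell of $Q$ *poor* if fewer than $U$ unreserved pairs belong to it. We claim that at most a fraction $2^{-ds-2}$ of the cells are poor.

Let $S$ be a heavy cell. By (12), the dense cubes contained in $S$ have reserved at most $Un(S)/\Lambda\le n(S)/2$ of its pairs. So if $S$ is poor, at least $\Lambda/2-U\ge\Lambda/4$ of its pairs were reserved by cubes $Q'$ with $S\subsetneq Q'\subsetneq Q$.

The dyadic cubes in $Q$ of side greater than $\rho$ are fewer than the cells, and each reserves at most $U$ pairs. Thus heavy poor cells make up a fraction at most $4U/\Lambda=2^{-ds-3}$ of all cells. Together with (11), this proves the claim.

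Fix a block $B$ of $Q$ and a coordinate $k$, with unit vector $\mathbf e_k$. Since $2\ell\rho$ divides the side of $B$, the cells in $B$ can be partitioned into couples $(S,S')$ with $S'=S+\ell\rho\,\mathbf e_k$. At most a quarter of the cells in $B$ are poor, so some couple has no poor cell. Reserve $t$ pairs belonging to $S$ and $t$ pairs belonging to $S'$. Match them up, and from each $(x,y)$ and its partner $(x',y')$ form the *item*
$$\zeta=(\delta_x-\delta_{x'})+(\delta_y-\delta_{y'}).$$
Do this for all $B$ and $k$. It uses $U$ pairs in total, so no chosen cell runs out. We attach these items to $Q$.

In such an item, both distances $|x-x'|$ and $|y-y'|$ are at most $(\ell+3)\rho\le a_Qh_Q$.

Given $P\in\mathcal P$, consider the $t$ items made for the $B$ and $k$ of (8). The values of $P$ at the centers of $S$ and $S'$ differ by at least $c_0\ell\rho\,\mathrm{Lip}_Q(P)$. Each of the four points is within $3\rho/2$ of the corresponding center. Hence
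$$|\zeta(P)|\ge(2c_0\ell-6)\rho\,\mathrm{Lip}_Q(P)\ge c_0\ell\rho\,\mathrm{Lip}_Q(P).$$
By the choice of $t$,
$$\sum_{\zeta\text{ attached to }Q}|\zeta(P)|\ge2^dr\kappa\,a_Qh_Q\,\mathrm{Lip}_Q(P)\qquad\text{for all }P\in\mathcal P. \tag{13}$$

Each pair $(x,y)$ that is never reserved forms the item $\delta_x-\delta_y$. Attach it to its home if the home is heavy, and otherwise to the leaf containing its home. No such item is attached to a dense cube.

Every point now occurs in exactly one item, and every item has total mass zero. It therefore suffices to give signs to the items. The *length* of an item is the largest distance between the ends of one of its one or two dipoles. Items attached at or below $Q$ are supported in $Q^*$ and have length at most $h_Q$.

**Step 4: rounding up the tree.** Give each item a coefficient $\sigma_\zeta\in[-1,1]$, initially $0$. Call the item *fractional* while $|\sigma_\zeta|<1$.

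If a collection contains more than $r$ fractional items, their restrictions to $\mathcal P$ are linearly dependent. We can move their coefficients along a dependence until one reaches $\pm1$. To *reduce* a collection is to repeat this until at most $r$ of its items are fractional. Reducing does not change $\sum\sigma_\zeta\zeta$ on $\mathcal P$.

We process the nodes, children before parents. After $Q$ is processed, the items attached at or below $Q$ will include at most $r$ fractional ones, each of length at most $a_Qh_Q$.

- If $Q$ is not dense, reduce the collection consisting of the items attached to $Q$ and the fractional items left by its children. The length bound holds because $a_Q=1$.

- If $Q$ is dense, round each fractional item left by its children to a nearest sign. There are at most $2^dr$ of them, each of length at most $\kappa a_Qh_Q/2$. The resulting change $\Theta$ in $\sum\sigma_\zeta\zeta$ satisfies
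$$|\Theta(P)|\le2^dr\kappa\,a_Qh_Q\,\mathrm{Lip}_Q(P)\qquad(P\in\mathcal P).$$
The left side of (13) is the support function of the set of functionals on $\mathcal P$ obtained by giving the items attached to $Q$ coefficients in $[-1,1]$. By separation, this compact convex set contains the restriction of $-\Theta$. Assign such coefficients, and then reduce the items attached to $Q$.

At the end, round the at most $r$ remaining fractional items. This changes the signed sum of $f$ by at most $4r\|f\|_\infty$.

**Step 5: summing the errors.** Let $\Delta_Q$ be the total change in $\sum\sigma_\zeta\zeta$ made while processing $Q$. It vanishes on $\mathcal P$ and is supported in $Q^*$. Each coefficient changes by at most $2$.

If $Q$ is dense, $\Delta_Q$ involves at most $2^dr+U$ items, each of length at most $\kappa a_Qh_Q$, and $a_Q^\gamma=Ab_Q$. If $Q$ is not dense, then $b_Q\ge1/A$, and $\Delta_Q$ involves at most $2^dr+\Lambda+b_Q\le Cb_Q$ items, each of length at most $h_Q$.

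In both cases, subtracting the polynomial of (F3) from $f$ gives
$$|\Delta_Q(f)|\le Cb_Q|Q|F_Q,\qquad F_Q:=\Big(\frac1{|Q|}\int_{Q^*}|\nabla^df|^q\Big)^{1/q}.$$

Let $F(x)=\sup\{F_Q:x\in Q^*\}$. Since $q<p$, the Hardy–Littlewood maximal theorem gives $\int_IF\le C\|\nabla^df\|_{L^p}$. By the definition of $b_Q$ and (10),
$$\sum_Qb_Q|Q|F_Q=\sum_{R\text{ source}}|R|\sum_{Q\supseteq R}\Big(\frac{h_R}{h_Q}\Big)^\gamma F_Q\le C\sum_{R\text{ source}}|R|\inf_{R^*}F\le C\|\nabla^df\|_{L^p}.$$
The signs were chosen without reference to $f$, so the lemma follows. $\square$

**Proof of Theorem 3.2.** Let $J=\lceil\log_2M\rceil$. Round the partial sums of $(\lambda_i)$ down to multiples of $2^{-J}$, and take differences. This preserves the total and keeps each weight in $[\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil]$. It changes $\sum_i\lambda_if(x_i)$ by at most $\|f\|_\infty$.

For $j=J,\dots,1$, consider the weights that are odd multiples of $2^{-j}$. There is an even number of them, because the total is an integer. Apply Lemma A.4 to the corresponding points and add $2^{-j}\chi_i$ to their weights. All weights become multiples of $2^{-j+1}$. They stay in their intervals and keep their total. The final weights are integers, and the accumulated error is at most $C\|f\|_{d,p}\sum_j2^{-j}$.

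As for the running time, the Hilbert order and the homes are determined at a depth bounded linearly in the bit length of the points. So the tree has polynomial size. By (11), a dense cube has $O(M)$ cells. Everything else is linear algebra and linear programming in constant dimension. $\blacksquare$

**Proof of Corollary 3.3.** Apply Theorem 3.2 with $\lambda_i=m\,\pi(\{x_i\})$, and take $z_i$ copies of $x_i$. The error is at most $C\|f\|_d/m$, which settles $K\ge d$. For $K<d$, (F2) bounds the error by $C\|f\|_K(h^K+h^{K-d}/m)$. Take $h=m^{-1/d}$. $\blacksquare$

### A.4 Proof of the Lower Bounds

Fix a smooth function $\varphi$ supported in $(-1/2,1/2)^d$ with $0\le\varphi\le1=\varphi(0)$. Divide $I$ into $M=h^{-d}$ cells of side $h$. For a set $E$ of cells, put
$$f_E(x)=c\,h^K\sum_{S\in E}\varphi\big((x-c_S)/h\big).$$
If $c$ is small enough, then $\|f_E\|_K\le1$ for every $E$.

**Part 1.** Let $k=\lfloor1/\epsilon\rfloor$. Divide the $n$ records into $t=\lceil n/k\rceil\le3N$ groups of size at most $k$, and choose $h$ with $6t\le M\le CN$. Place each group at the center of an independent, uniformly random cell. Let $E$ be the set of occupied cells, so that $q_{f_E}(D)=ch^K$.

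Resampling one group changes the output probabilities by a factor of at most $e$, and makes the output independent of that group's original cell. So the expected fraction of $\tilde D$ in that cell is at most $e/M$. Therefore
$$\mathbb E\,q_{f_E}(\tilde D)\le ch^K\cdot et/M\le ch^K/2.$$
Some fixed placement thus has $\mathbb E\,\mathrm{err}(f_E)\ge ch^K/2\ge c'N^{-K/d}$.

For the bound $c/N$, let $f(x)=x_1$. Let $D$ have all its records at the origin, and obtain $D'$ by moving $k$ of them to $(1,\dots,1)$. Group privacy gives
$$e\,\mathbb E_D\,\mathrm{err}(f)+\mathbb E_{D'}\,\mathrm{err}(f)\ge k/n\ge1/(2N).$$

**Part 2.** Put $\lfloor n/(2m)\rfloor$ records at $(1,\dots,1)$ and the rest at the origin. Let $f_1(x)=x_1$ and $f_2(x)=x_1(1-x_1)$. Then $q_{f_1}(D)\in[1/(4m),1/(2m)]$ and $q_{f_2}(D)=0$.

Suppose $|\tilde D|=m'\le m$. Since $\min\{y,1-y\}\le2y(1-y)$ on $[0,1]$, the number $q_{f_1}(\tilde D)$ is within $2q_{f_2}(\tilde D)$ of a multiple of $1/m'$. But $q_{f_1}(D)$ is at distance at least $1/(4m)$ from every such multiple. Hence
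$$\mathrm{err}(f_1)+2\,\mathrm{err}(f_2)\ge1/(4m),$$
and the per-query error is at least $c/m$.

Finally, choose $h$ with $2m\le M\le Cm\le n$, and place at least $n/(2M)$ records at the center of every cell. The set $E$ of cells missed by $\tilde D$ has at least $M/2$ elements. So $\mathrm{err}(f_E)\ge ch^K/4\ge c'm^{-K/d}$. $\blacksquare$
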